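\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bHM}{\mathbb{HM}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\large\bf Degree Bounds for Parameter-Dependent LMIs\\
and a Dimension-Free Yakubovich Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the degree of polynomial solutions of a linear matrix inequality
(LMI) whose data are polynomials of degree $d$ in $k$ parameters. The LMI is
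assumed to be feasible at each point with a normalized margin $\eps$.
For general LMIs of unrestricted size on a cube, the worst-case degree for
small $\eps$ has the exact order $kd/\eps$.
The main result is that for the LMI of the generalized Yakubovich lemma the
number of parameters drops out. This LMI is solved by a fixed noncommutative
polynomial of its data, which depends only on $\eps$ and on the compact family
of frequency constraints allowed. For fixed frequency constraints that define
a circle or an arc, this gives solutions of degree
$O(d\eps^{-1}\log\eps^{-1})$ for any number of parameters, any parameter set
and any order of the system. The bound is optimal up to the logarithm, and no
dimension-free bound exists for a sum of two Lyapunov operators with different
pencils. For discrete-time Lyapunov functions of linear systems the exact order
of the degree is found in terms of the stability radius.
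\end{abstract}

\section{Introduction}

The Yakubovich lemma \cite{Yak} and its generalization by T.~Iwasaki and
S.~Hara \cite{IH} replace a strict frequency-domain inequality by an LMI.
S.\,V.~Gusev \cite[Theorem~6]{Gus} considered data that depend continuously on
a point of a compact space, and concluded that the LMI has a continuous
solution. For a vector parameter the solution can then be taken polynomial, as
P.-A.~Bliman \cite{Bl1} showed for an arbitrary strict LMI. This is the basis
of the reduction to parameter-independent LMIs in \cite[Section~7]{Gus}.

These results give no information about the degree. The question of the least
degree is recorded as open in \cite{BHYM}. For the Lyapunov inequality there
are bounds that grow with the order of the system \cite{HAPL,ZTI}. The optimal
degree bounds for sums of squares obtained in \cite{Opt,ZG} concern the
certification of a given polynomial, and their constants depend on the domain.

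First, we treat a general LMI on a subset of the cube $[-1,1]^k$, with data of
degree $d$ and normalized margin $\eps$. Degree $O(kd/\eps)$ is sufficient. For
small $\eps$ this order is necessary on the cube if the size of the LMI is not
restricted (Theorem~\ref{t:gen}).

Our main result is that the Yakubovich LMI behaves much better. Under the
hypotheses of \cite[Theorem~6]{Gus} its solution can be taken to be a linear
combination of products of the data matrices. This expression depends only on
the margin and on the compact set in which the frequency constraints vary
(Theorem~\ref{t:main} and its corollaries). So the degree of a polynomial
solution is bounded independently of the number of parameters, of their domain
and of all matrix sizes. If the frequency set is always a circle, or always a
proper arc, the bound is $O(d\eps^{-1}\log\eps^{-1})$. An example requires
degree $d/(4\eps)$. We do not know whether the logarithm is needed.

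The closest earlier results concern Riccati equations. Stabilizing solutions
depend analytically on the data \cite{Del}, belong under suitable assumptions
to a Banach algebra containing the data \cite{CS}, and lead to exponentially
localized regulators for stabilizable and detectable networks \cite{SLQWA}. In
operator theory, the strict LMI of Ando's numerical radius theorem can be
solved within any unital $C^*$-algebra, while its two-variable analogue cannot
\cite{FKP}. We need neither stabilizability nor a sign of the quadratic form,
we allow restricted and moving frequency ranges, and we obtain the optimal
power of the margin. Two ingredients of the proof are classical. One is the
construction of a solution from an extremal problem \cite{Wil}, that is, as a
Schur complement of a Toeplitz operator \cite{DW}. The other is the Chebyshev
approximation of the inverse of a band matrix \cite{DMS}.

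We also bound the order of a parameter-independent LMI that produces a solution
on the cube, and apply the results to parameter-dependent Lyapunov functions.

Hereafter $\bHM_n$ is the space of Hermitian $n\times n$ matrices,
$\|\cdot\|$ is the operator norm, $\bi$ is the imaginary unit and $T_d$ is the
Chebyshev polynomial. Degree means total degree, and $d\ge1$.

\section{Parameter-dependent LMI}\label{s:gen}

Let $Q=[-1,1]^k$ and $\emptyset\ne\cD\subset Q$. Consider the LMI
\begin{equation}\label{L}
L(p,h)>0,
\end{equation}
where $L(p,h)\in\bHM_n$ is affine in $h\in\bR^l$ and is a polynomial of degree
at most $d$ in $p$. We say that \eqref{L} has \emph{margin $\eps>0$ on $\cD$} if
for every $p\in\cD$ there is an $h$ such that
\begin{equation}\label{genmargin}
L(p,h)\ge\eps I,\qquad \max_{p'\in Q}\|L(p',h)\|\le1 .
\end{equation}
If $\cD$ is compact and \eqref{L} is feasible at each of its points, then a
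positive multiple of $L$ has a positive margin.

\begin{theorem}\label{t:gen}
{\rm 1.} If \eqref{L} has margin $\eps$ on $\cD$, then it has a polynomial
solution on $\cD$ of degree at most $Ckd/\eps$, where $C$ is an absolute
constant.

{\rm 2.} For all $k,d$ and $\eps\le1/400$ there is a diagonal LMI with margin
$\eps$ on $Q$ whose polynomial solutions on $Q$ all have degree at least
$kd/(400\eps)$. Its dimensions $n,l$ depend on $k$ and $\eps$.
\end{theorem}

The first statement is a theorem of Jackson type, cf.~\cite{NS}. We work on the
torus $\bR^k/2\pi\bZ^k$ with the normalized Haar measure, and write
$|\theta|_\infty$ for the $\ell_\infty$-distance to $2\pi\bZ^k$. The degree of
$e^{\bi\langle m,\theta\rangle}$ is $|m|_1$. For a matrix trigonometric
polynomial $F$ of degree at most $r$, Bernstein's inequality for functions of
exponential type, applied along lines, gives
\begin{equation}\label{Bern}
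\|F(\theta)-F(\theta')\|\le r\,|\theta-\theta'|_\infty\max\|F\| .
\end{equation}

\begin{lemma}\label{l:ker}
For $0<\delta\le1$ there is a function $\kappa$ on the torus, even in each
variable, with $\int\kappa=1$ and $\int|\theta|_\infty\kappa\le\delta$, which
is a sum of squared moduli of trigonometric polynomials of degree at most
$Ck/\delta$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $g$ with $\|g\|_2=1$ whose Fourier transform
is supported in $[-1,1]$, and put $\Phi(\xi)=\prod_i g(\xi_i)$. Under each of
the probability densities $\Phi^2$ and $(\partial_i\Phi)^2/\|g'\|_2^2$ the
coordinates are independent and have second moments bounded by an absolute
constant. By Chebyshev's inequality there is an absolute $a\ge1$ such that the
event $|\xi|_1>ak$ has probability at most $1/(4k)$ under each of them. Put
\[
\chi(\xi)=\min\{1,(2-|\xi|_1/(ak))_+\},\qquad \phi=\chi\Phi .
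\]
Then $\|\phi\|_2^2\ge3/4$ and $\|\nabla(\Phi-\phi)\|_2\le\|g'\|_2/2+1$. The
unitary Fourier transform $\hat\Phi$ is supported in $Q$, so by Plancherel's
theorem
\[
\bigl\|\max_i|\theta_i|\,\hat\phi\bigr\|_2
\le1+\|\nabla(\Phi-\phi)\|_2\le2+\|g'\|_2/2 .
\]
After dilating and normalizing $\phi$, we may assume that it is supported in
$|\xi|_1\le C'k/\delta$ and that $|\hat\phi|^2$ is a probability density under
which $\max_i|\theta_i|$ has mean at most $\delta$. The image of this
distribution on the torus has the density
\[
\kappa(\theta)=\int_{[0,1]^k}\Bigl|\sum_{m\in\bZ^k}\phi(\xi+m)
e^{\bi\langle m,\theta\rangle}\Bigr|^2d\xi ,
\]
since both have the Fourier coefficients $\int\phi(\xi+m)\phi(\xi)\,d\xi$. The
inner sums have degree at most $C'k/\delta+k$. Factoring the Gram matrix turns
the integral into a finite sum of squares.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
1. Put $\delta=\eps/(12d)$ and $\varrho(p,p')=\max_i|\arccos p_i-\arccos p_i'|$.
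Choose a Borel map $\pi:Q\to\cD$ with finitely many values such that
$\varrho(p',\pi(p'))\le\varrho(p',\cD)+\delta$. For each of these values fix a
vector satisfying \eqref{genmargin}, and let $h_0(p')$ be the vector chosen for
$\pi(p')$. With $p=\cos\theta$ and $p'=\cos\theta'$ coordinatewise, define
\[
h(p)=\int\kappa(\theta-\theta')\,h_0(p')\,d\theta' .
\]
The integral is even in each $\theta_i$, so $h$ is a polynomial of the required
degree. For $p\in\cD$ we have
$\varrho(p,\pi(p'))\le2|\theta-\theta'|_\infty+\delta$. Since $L$ is affine in
$h$, inequality \eqref{Bern} gives
\begin{equation}\label{avg}
\Bigl\|L(p,h(p))-\int\kappa(\theta-\theta')L(\pi(p'),h_0(p'))\,d\theta'\Bigr\|
\le3d\delta=\eps/4 .
\end{equation}
The integral in \eqref{avg} is at least $\eps I$, so $L(p,h(p))>0$.

2. Let first $d=1$. Put $\delta=3\eps$ and take a finite $\delta$-net
$\mathcal A\subset Q$ for the $\ell_\infty$-norm. The unknowns are $h_a$,
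$a\in\mathcal A$. The diagonal entries of $3L$ are
\[
\sum_a h_a-\tfrac12\qquad\text{and}\qquad
2\delta-\sum_a h_a\langle v_a,p-a\rangle ,
\]
where the $v_a$ range independently over the coordinate vectors and their
negatives. Taking for $h$ the indicator of a point of $\mathcal A$ nearest to
$p$, we see that the margin is $\eps$. The LMI is equivalent to
\[
\sum_a h_a>\tfrac12,\qquad \sum_a|h_a|\,|p-a|_\infty<2\delta .
\]
Let $h(p)$ be a solution of degree $r$. Take a grid $\mathcal B\subset Q$ with
step $40\delta$ and at least $(20\delta)^{-k}$ points. Assign each $a$ to a
nearest $b\in\mathcal B$, and let $f_b$ be the sum of the $h_a$ assigned to
$b$. A point not assigned to $b$ is at distance at least $20\delta$ from $b$.
Hence $\sum_{b'\ne b}|f_{b'}(b)|<1/10$ and $f_b(b)>2/5$. By diagonal dominance
the polynomials $f_b$ are linearly independent. Therefore
\[
(60\eps)^{-k}\le\binom{r+k}{k}\le\Bigl(\frac{e(r+k)}k\Bigr)^k ,
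\]
which gives $r\ge k/(400\eps)$.

For general $d$ replace $p_i$ by $T_d(p_i)$ in $L$. If $h$ is a solution of
degree $r$, average $h(\cos\theta)$ over the shifts by $(2\pi/d)\bZ^k$. The
result is a polynomial of degree at most $r/d$ in the $T_d(p_i)$, and it solves
the previous LMI.
\end{proof}

\section{Generalized Yakubovich Lemma in polynomial form}

Let $M,N\in\bC^{n\times n_z}$, $G\in\bHM_{n_z}$ and
$\Theta_1,\Theta_2\in\bHM_2$. We always assume that $\det\Theta_1<0$. Put
\[
K=\begin{pmatrix}M\\N\end{pmatrix},\qquad \Psi_j=\Theta_j^\top,\qquad
\Lambda_j'(H)=K^*(\Psi_j\otimes H)K .
\]
The LMI of the generalized Yakubovich lemma \cite{IH,Gus} is
\begin{equation}\label{Y}
H_2>0,\qquad G>\Lambda_1'(H_1)+\Lambda_2'(H_2),\qquad H_1,H_2\in\bHM_n .
\end{equation}
The data are called \emph{normalized} if $\|K\|\le1$ and $\|G\|\le1$.

Identify $\lambda\in\bC\cup\{\infty\}$ with the line spanned by
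$e=(\lambda,1)^\top$, or by $e=(1,0)^\top$ if $\lambda=\infty$. The frequency
set $\Gamma$ is defined by
\begin{equation}\label{cone}
e^*\Psi_1e=0,\qquad e^*\Psi_2e\ge0 .
\end{equation}
It is denoted by $\Gamma_{\Theta_1}\cap\Omega_{\Theta_2}$ in \cite{Gus}. Put
$E_\lambda=(\lambda N-M)/\sqrt{1+|\lambda|^2}$ and $E_\infty=N$. Then
$|E_\lambda z|$ is the distance from $Kz$ to the subspace $e\otimes\bC^n$. The
frequency-domain inequality reads
\begin{equation}\label{FDI}
z^*Gz>0\quad\text{whenever } z\ne0,\ \lambda\in\Gamma,\ E_\lambda z=0 .
\end{equation}
It follows at once from \eqref{Y}. By compactness it implies
$G+\tau E_\lambda^*E_\lambda>0$ on $\Gamma$ for large $\tau$. Thus, after
multiplying $K$ and $G$ by positive constants, the data are normalized and for
some $\mu>0$
\begin{equation}\label{FM}
G+E_\lambda^*E_\lambda\ge\mu I\qquad\forall\lambda\in\Gamma .
\end{equation}

A pair $(\Theta_1,\Theta_2)$ is of \emph{circle type} if the first condition in
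\eqref{cone} implies the second. It is of \emph{arc type} if
$\Psi_2+\tau\Psi_1$ is indefinite for all real $\tau$. If $\Gamma$ has more
than one point, then the pair is of one of these types. Indeed, a positive
semidefinite matrix $\Psi_2+\tau\Psi_1$ gives the circle type, and a nonzero
negative semidefinite one leaves at most one point.

A \emph{formula} is the Hermitian part of a finite linear combination of
products of $M$, $N$, $M^*$, $N^*$, $G$ that act from $\bC^n$ to $\bC^n$. The
empty product is allowed, and the coefficients are polynomials in the real and
imaginary parts of the entries of $\Theta_1,\Theta_2$. The degree of a term is
the length of the product plus the degree of its coefficient. A formula makes
sense for all $n$ and $n_z$.

\begin{theorem}\label{t:formula}
Let $\cP$ be a compact set of pairs, all of circle type or all of arc type, and
let $0<\mu\le1/2$. There are formulas $H_1,H_2$ of degree at most
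$C\mu^{-1/2}\log(1/\mu)$ whose values satisfy
\begin{equation}\label{slack}
H_2\ge c\mu I,\qquad G-\Lambda_1'(H_1)-\Lambda_2'(H_2)\ge\tfrac14\mu I
\end{equation}
for all $(\Theta_1,\Theta_2)\in\cP$ and all normalized data, of any dimensions,
that satisfy \eqref{FM}. The constants $c,C>0$ depend only on $\cP$.
\end{theorem}

\begin{proof}
In this proof $c,C$ denote positive constants depending only on $\cP$.

\emph{Step 1. A basis of $\bC^2$.}
For the circle type let $s$ be either square root of
$(\tr\Psi_1)^2-4\det\Psi_1$. The eigenvalues $\rho_\pm=(\tr\Psi_1\pm s)/2$ have
opposite signs, so we can choose eigenvectors $u,v$ of $\Psi_1$ with
\[
uu^*=\rho_-(\rho_-I-\Psi_1),\qquad vv^*=\rho_+(\rho_+I-\Psi_1).
\]
They satisfy
\begin{equation}\label{bc}
u^*\Psi_1u=\alpha,\quad v^*\Psi_1v=-\alpha,\quad u^*\Psi_1v=0,
\qquad \alpha=-s\det\Psi_1\ne0 .
\end{equation}
Put $\nu=1$, $e_0=u$, $e_1=v$.

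For the arc type write $\det(\Psi_2+\tau\Psi_1)=c_2\tau^2+c_1\tau+c_0$. This
real polynomial has no real roots. Let $s$ be either square root of
$4c_0c_2-c_1^2>0$, and put
\[
\tau=\frac{\bi s-c_1}{2c_2},\qquad Y=\Psi_2+\tau\Psi_1,\qquad
W=2c_2\adj Y,\qquad \omega=\tr W^*W .
\]
Then $\det Y=0$, and $W$ is a polynomial in $\Psi_1,\Psi_2,s$. Differentiating
the determinant gives $\tr\Psi_1W=2\bi c_2s$, and then $YW=0$ gives
$\tr\Psi_2W=s^2+\bi c_1s$. In particular $W$ has rank one. Writing
$W=v_0u_0^*$, $v=|u_0|v_0$ and $u=|v_0|^2|u_0|u_0$, we have
\[
vv^*=WW^*,\qquad uu^*=\omega W^*W,\qquad vu^*=\omega W .
\]
Since $Yv=0$, $u^*Y=0$ and $\tau$ is not real,
\begin{equation}\label{ba}
u^*\Psi_ju=v^*\Psi_jv=0\ \ (j=1,2),\qquad
u^*\Psi_1v=\bi\alpha,\qquad u^*\Psi_2v=\beta+\bi\gamma ,
\end{equation}
where $\alpha=2c_2s\omega\ne0$, $\beta=s^2\omega>0$ and $\gamma=c_1s\omega$.
Put $\nu=2$, $e_0=e_2=(u-v)/4$, $e_1=(u+v)/2$.

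In both cases $|\det(u,v)|^2|\det\Psi_1|=\alpha^2$. By compactness of $\cP$,
the matrix $(u,v)$, its inverse, and the numbers
$\alpha^{\pm1},\beta^{\pm1},\gamma$ are bounded by $C$. Let
$e(w)=\sum_je_jw^j$ with $|w|=1$. For the circle type $e(w)=u+wv$. For the arc
type $e(w)/w$ is a convex combination of $u$ and $v$. Hence $e(w)$ satisfies
\eqref{cone}, and $|e(w)|\ge c$.

\emph{Step 2. An extremal problem.}
For square summable sequences $z_t\in\bC^{n_z}$ and $\zeta_t\in\bC^n$, $t\ge0$,
put
\[
y_t=\sum_{j=0}^\nu e_j\otimes\zeta_{t+j},\qquad
J=\sum_{t\ge0}\Bigl(z_t^*Gz_t-\tfrac\mu2|z_t|^2+|y_t-Kz_t|^2\Bigr).
\]
Thus the equations of the system are not imposed, and their violation is
penalized instead. Let $x=(\zeta_0,\dots,\zeta_{\nu-1})$, and let $f$ collect
all the other variables. Then
\[
J=x^*J_{00}x+2\Re f^*J_{10}x+f^*J_{11}f ,
\]
where the three operators have norms at most $C$. We claim that
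\begin{equation}\label{coerc}
J_{11}\ge c\mu I .
\end{equation}
Let $x=0$ and extend $z_t,\zeta_t$ by zero to $t<0$. Then also $y_t=0$ for
$t<0$. By Parseval's identity $J$ is the mean over $|w|=1$ of
\[
\hat z^*G\hat z-\tfrac\mu2|\hat z|^2+\Delta,\qquad
\Delta=|e(w)\otimes\hat\zeta-K\hat z|^2 .
\]
Let $\lambda\in\Gamma$ correspond to $e(w)$. Then
$\Delta\ge|E_\lambda\hat z|^2$ and $\|E_\lambda\|\le1$, so by \eqref{FM} the
integrand is at least
\[
\hat z^*G\hat z-\tfrac\mu2|\hat z|^2+(1-\tfrac\mu4)|E_\lambda\hat z|^2
+\tfrac\mu4\Delta\ge\tfrac\mu4(|\hat z|^2+\Delta).
\]
Since $c|\hat\zeta|\le|\hat z|+\sqrt\Delta$, this proves \eqref{coerc}.

The minimum of $J$ over $f$ is therefore $V[x]=x^*Vx$, where
\[
V=J_{00}-J_{10}^*J_{11}^{-1}J_{10},\qquad \|V\|\le C/\mu .
\]
Choosing $z_0=z$ and $\zeta_\nu$ arbitrarily and the remaining variables
optimally, we get
\begin{equation}\label{DP}
V[\zeta_0,\dots,\zeta_{\nu-1}]\le z^*Gz-\tfrac\mu2|z|^2+|y_0-Kz|^2
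+V[\zeta_1,\dots,\zeta_\nu].
\end{equation}

\emph{Step 3. An exact solution.}
Given $z$, write $Kz=u\otimes a+v\otimes b$ with $a,b\in\bC^n$.
For the circle type take $\zeta_0=a$, $\zeta_1=b$. Then $y_0=Kz$, and
\eqref{DP} and \eqref{bc} give
\[
z^*Gz-\tfrac\mu2|z|^2\ge V[a]-V[b]=z^*\Lambda_1'(V/\alpha)z .
\]
In this case put $H_1=V/\alpha$ and $H_2=0$.

For the arc type let $X=2(I,I)\,V\,(-I,I)^\top$, so that
\[
V[a-b,a+b]-V[a+b,a-b]=2\Re a^*Xb .
\]
Take $\zeta_0=\zeta_2=a-b$ and $\zeta_1=a+b$. Again $y_0=Kz$, and \eqref{DP}
gives
\[
z^*Gz-\tfrac\mu2|z|^2\ge2\Re a^*Xb .
\]
Next take $z=0$ and $(\zeta_0,\zeta_1,\zeta_2)=(2a,0,-2a)$ with arbitrary $a$.
Now $y_0=0$, and \eqref{DP} gives $V[2a,0]\le V[0,2a]$, that is,
$\Re a^*Xa\ge0$. Put
\[
H_2=\frac{X+X^*}{2\beta},\qquad
H_1=\frac1\alpha\Bigl(\frac{X-X^*}{2\bi}-\gamma H_2\Bigr).
\]
Then $X=\bi\alpha H_1+(\beta+\bi\gamma)H_2$. By \eqref{ba},
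$2\Re a^*Xb=z^*(\Lambda_1'(H_1)+\Lambda_2'(H_2))z$. In both cases we have
obtained
\[
H_2\ge0,\qquad G-\Lambda_1'(H_1)-\Lambda_2'(H_2)\ge\tfrac12\mu I .
\]

\emph{Step 4. Removal of the inverses.}
Choose an interval $[c\mu,C]$, depending only on $\cP$ and $\mu$, that contains
the spectrum of $J_{11}$ and the numbers $\alpha^2,\beta$. Let $\ell$ map it
affinely onto $[-1,1]$, and put
\[
q(t)=\frac1t\Bigl(1-\frac{T_j(\ell(t))}{T_j(\ell(0))}\Bigr).
\]
This is a polynomial. Since $|T_j(\ell(0))|\ge\frac12e^{cj\sqrt\mu}$, for
$0<\delta<1$ we have $|q(t)-1/t|\le\delta$ on the interval with some
$j\le C\mu^{-1/2}\log(1/(\mu\delta))$.

In the expressions for $H_1,H_2$ replace $J_{11}^{-1}$, $1/\alpha$, $1/\beta$
by $q(J_{11})$, $\alpha q(\alpha^2)$, $q(\beta)$. This changes $H_1,H_2$ by at
most $C\delta/\mu$ in norm. Add $c'\mu I$ to $H_2$, where $c'>0$ and
$c'\|\Theta_2\|\le1/8$ on $\cP$. If $\delta$ is a sufficiently small constant
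multiple of $\mu^2$, the new matrices satisfy \eqref{slack}.

The operator $J_{11}$ is a block band matrix and $J_{10}$ has finitely many
nonzero blocks. All blocks have degree at most two in the data and in
$u,v,\bar u,\bar v$. The numbers $\alpha,\beta,\gamma$ are the cubic
expressions in \eqref{bc} and \eqref{ba}. Hence the new $H_1,H_2$ are formulas
of degree at most $Cj$, except that their coefficients also involve
$u,v,\bar u,\bar v$.

\emph{Step 5. Removal of the basis.}
Steps 2--4 apply to every choice made in Step~1, with the same $q$, and the
conditions \eqref{slack} are convex. So we may average over these choices. For
the circle type multiply $u$ and $v$ by independent unimodular factors, and for
the arc type by a common one. After averaging, the coefficients are polynomials
in the entries of $\Theta_1,\Theta_2,uu^*,vv^*$ and, for the arc type, of
$vu^*,uv^*$. By Step~1 these entries are polynomials of bounded degree in
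$\Theta_1,\Theta_2,s$. Averaging over the two signs of $s$ leaves only powers
of $s^2$, which is a polynomial in $\Theta_1,\Theta_2$. The degree has been
multiplied by at most an absolute constant.
\end{proof}

\section{Parameter-dependent Yakubovich Lemma}

In analogy with Section~\ref{s:gen}, we say that \eqref{Y} has
\emph{margin $\eps$} if the data are normalized and there are Hermitian
$H_1,H_2$ with
\begin{equation}\label{Ymargin}
\|H_1\|,\|H_2\|\le1,\qquad H_2\ge0,\qquad
G-\Lambda_1'(H_1)-\Lambda_2'(H_2)\ge\eps I .
\end{equation}

\begin{theorem}\label{t:main}
Let $\cP$ be a compact set of pairs with $\det\Theta_1<0$ and
$\Gamma\ne\emptyset$, and let $0<\eps\le1/2$. There are formulas $H_1,H_2$,
depending only on $\cP$ and $\eps$, that solve every LMI \eqref{Y}, of any
dimensions, with margin $\eps$ and $(\Theta_1,\Theta_2)\in\cP$.

If the pairs in $\cP$ are all of circle type or all of arc type, then the
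degree $r(\cP,\eps)$ of these formulas is at most $C\eps^{-1}\log\eps^{-1}$,
where $C$ depends only on $\cP$.
\end{theorem}

\begin{proof}
Let first $\cP$ be of one type, and choose $\vartheta\ge1$ with
$\|\Theta_1\|+\|\Theta_2\|\le\vartheta$ on $\cP$. Take $H_1,H_2$ from
\eqref{Ymargin} and $\lambda\in\Gamma$. The form
$\Psi_1\otimes H_1+\Psi_2\otimes H_2$ has norm at most $\vartheta$ and is
nonnegative on $e\otimes\bC^n$. Comparing its values at $Kz$ and at the
projection of $Kz$ on this subspace, we get
\[
z^*Gz\ge\eps|z|^2-2\vartheta|z|\,|E_\lambda z|
\ge\frac\eps2|z|^2-\frac{2\vartheta^2}\eps|E_\lambda z|^2 .
\]
Thus
\begin{equation}\label{epsmu}
\frac{\eps}{2\vartheta^2}\,G\quad\text{satisfies \eqref{FM} with}\quad
\mu=\frac{\eps^2}{4\vartheta^2}.
\end{equation}
Apply Theorem~\ref{t:formula} to this matrix and multiply the formulas by
$2\vartheta^2/\eps$. They have the required degree, and they satisfy both
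inequalities in \eqref{Y} with a slack depending only on $\cP$ and $\eps$.

In general, let $m$ be the minimum of $e^*\Psi_2e$ over unit vectors with
$e^*\Psi_1e=0$. It is a continuous function on $\cP$. On the part of $\cP$
where $m\ge-\eps/2$, replace $\Theta_2$ by $\Theta_2+\frac\eps2I$. The new
pairs are of circle type. On the part where $m\le-\eps/4$, replace $\Theta_2$
by $\Theta_2+\frac\eps8I$. Since $\Gamma\ne\emptyset$, the new second form
takes both signs on the null vectors of $\Psi_1$, so these pairs are of arc
type. In both cases the new LMI has margin $\eps/2$, and its solutions solve
the original LMI with at least the same slack.

We obtain two pairs of formulas $H^{\rm c}$ and $H^{\rm a}$, valid on the two
parts. Take a continuous $\varphi:\cP\to[0,1]$ equal to $0$ where
$m\le-\eps/2$ and to $1$ where $m\ge-\eps/4$. Then
$\varphi H^{\rm c}+(1-\varphi)H^{\rm a}$ solves \eqref{Y} with a uniform slack.
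On normalized data with pairs in $\cP$, the values of a formula are bounded
independently of the dimensions. So $\varphi$ can be replaced by a sufficiently
close real polynomial in the entries of $\Theta_1,\Theta_2$.
\end{proof}

Now let $M,N,G,\Theta_1,\Theta_2$ depend on $p\in\cD$. The first corollary
strengthens \cite[Theorem~6]{Gus}.

\begin{corollary}\label{c:equiv}
Suppose that $\cD$ is a compact space, the data are continuous, and for every
$p$ we have $\det\Theta_1(p)<0$ and $\Gamma(p)$ has more than one point. Then
the following statements are equivalent:

{\rm 1.} Inequality \eqref{FDI} holds for all $p\in\cD$.

{\rm 2.} There are formulas $H_1,H_2$ whose values on the data solve \eqref{Y}
for all $p\in\cD$.
\end{corollary}

\begin{proof}
Only the implication from 1 to 2 needs proof. By Theorem~\ref{t:formula} the
LMI is feasible at each point. A solution remains valid, with half its slack,
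in a neighbourhood of that point. Take a finite subcover and multiply $K$ and
$G$ by positive constants. The LMI then has a common margin on $\cD$, and
Theorem~\ref{t:main} applies with $\cP$ the range of $(\Theta_1,\Theta_2)$.
\end{proof}

The matrix frequency-domain inequality of \cite[Theorem~6]{Gus} is included.
Under the rank condition imposed there, it coincides with \eqref{FDI} for
$I_m\otimes M$ and $I_m\otimes N$, because the kernel of
$I_m\otimes E_\lambda$ is $\bC^m\otimes z$ for a single vector $z$.

The solution in Corollary~\ref{c:equiv} inherits every property of the data
that is preserved by sums, products and adjoints, such as smoothness or
periodicity. For polynomial data, substitution gives the following bound.

\begin{corollary}\label{c:deg}
Let $\cD$ be any subset of $\bR^k$ and let the data be polynomials of degree at
most $d$. Suppose that for all $p\in\cD$ the LMI \eqref{Y} has margin
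$\eps\le1/2$ and $(\Theta_1(p),\Theta_2(p))\in\cP$, with $\cP$ as in
Theorem~\ref{t:main}. Then \eqref{Y} has a polynomial solution on $\cD$ of
degree at most $d\,r(\cP,\eps)$. This bound does not depend on $k$, $n$, $n_z$
or $\cD$. If $\cP$ is of one type, it is at most $Cd\eps^{-1}\log\eps^{-1}$.
\end{corollary}

In particular, for fixed $\cP$, $d$ and $\eps$ the number of monomials needed
is polynomial in $k$.

\section{Reduction to a parameter-independent LMI}

Return to the general LMI \eqref{L} with $\cD=Q$. Let $Z_r(p)$ be the Kronecker
product of the column of all monomials of degree at most $r$ with $I_n$.
Consider the conditions
\begin{equation}\label{cert}
L(p,h(p))\equiv\gamma I+\sum_{\mathcal I\subset\{1,\dots,k\}}
\prod_{i\in\mathcal I}(1-p_i^2)\,Z_r(p)^*S_{\mathcal I}Z_r(p),\qquad
S_{\mathcal I}\ge0,\quad\gamma>0,
\end{equation}
where $\deg h\le r$. This is a parameter-independent LMI in $\gamma$, the
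$S_{\mathcal I}$ and the coefficients of $h$. Like the LMI of
\cite[Section~7]{Gus}, it has $2^k$ blocks. Each of its solutions gives a
solution of \eqref{L} on $Q$.

\begin{theorem}
If \eqref{L} has margin $\eps$ on $Q$, then \eqref{cert} is feasible for
$r\ge Ck^2d/\eps$, where $C$ is an absolute constant.
\end{theorem}

By Theorem~\ref{t:gen} the dependence on $d$ and $\eps$ is optimal. The proof
uses the inversion of a positive kernel, as in \cite{FF,LS}.

\begin{proof}
Take $h$ from the proof of Theorem~\ref{t:gen}. By \eqref{avg},
$L(p,h(p))=S(\theta)+\eps I+F(\theta)$. Here $S$ is the convolution of $\kappa$
with a positive semidefinite function, $\|F\|\le\eps/4$, and $F$ has degree at
most some $r_1\le C'kd/\eps$ with $r_1\ge1$.

Let $\kappa'$ be the kernel of Lemma~\ref{l:ker} for $\delta=1/(2r_1)$. By
\eqref{Bern}, on Hermitian trigonometric polynomials of degree at most $r_1$
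the convolution with $\kappa'$ differs from the identity by an operator of norm
at most $1/2$. Hence $F=\kappa'*F'$ with $\|F'\|\le\eps/2$, and
\[
L(p,h(p))-\tfrac\eps2I=S+\kappa'*(\tfrac\eps2I+F')=Y(\theta)^*Y(\theta)
\]
for a matrix trigonometric polynomial $Y$ of degree at most $Ck^2d/\eps$. Write
$Y=\sum_{\mathcal I}Y_{\mathcal I}(p)\prod_{i\in\mathcal I}\sin\theta_i$ and
average over the sign changes of the $\theta_i$. The mixed terms cancel, and
\eqref{cert} follows.
\end{proof}

\section{Examples. Limits of the dimension-free bound}

The first example shows that the powers of $d$ and $\eps$ in
Corollary~\ref{c:deg} cannot be lowered, even for the classical lemma.

\begin{theorem}\label{t:low}
Let $\Theta_1=\Theta_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$
and $\eps\le1/4$. There is an LMI \eqref{Y} with $n=2$, $n_z=3$, data of degree
$d$ and margin $\eps$ on $[-1,1]^2$ whose polynomial solutions all have degree
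at least $d/(4\eps)$.
\end{theorem}

\begin{proof}
Put $M=(0,B)$ and $N=(I_2,0)$, and let
\[
B=\frac12\begin{pmatrix}T_d(p_1)\\T_d(p_2)\end{pmatrix},\qquad
S=\frac12\begin{pmatrix}-T_d(p_2)\\T_d(p_1)\end{pmatrix},\qquad
G=\begin{pmatrix}\eps I_2&S\\S^*&\eps\end{pmatrix}.
\]
The data are normalized. With $H=H_1+H_2$ the second inequality in \eqref{Y}
means $|S-HB|<\eps$. Since $|B|=|S|$, at each point there is a reflection $H_1$
with $H_1B=S$. Taking $H_2=0$, we see that the margin is $\eps$.

Let $H(p)$ be a solution of degree $r$, let $f$ be the real part of its
off-diagonal entry, and let $T_d(t_0)=0$. On the lines $p_2=t_0$ and $p_1=t_0$
we get
\[
|T_d(t)(1-f(t,t_0))|<2\eps,\qquad |T_d(t)(1+f(t_0,t))|<2\eps .
\]
Put $t=\cos\theta$ and differentiate in $\theta$ at $t=t_0$. Bernstein's
inequality gives $d\,|1\mp f(t_0,t_0)|\le2\eps(r+d)$. Adding the two
inequalities, we obtain $r\ge d/(2\eps)-d\ge d/(4\eps)$.
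\end{proof}

By \eqref{epsmu} the same example shows that the power $\mu^{-1/2}$ in
Theorem~\ref{t:formula} is optimal.

The two operators in \eqref{Y} are built from one pencil $\lambda N-M$. The
second example shows that this is essential. It is related to the failure of
the two-variable Ando theorem in \cite{FKP}, and it uses the bounded flow on a
nonamenable graph from \cite{BW}.

\begin{theorem}
For every $r$ there are a compact set $\cD\subset\bR^k$, for some $k$, and
matrices $M_1,M_2,G$ linear in $p$, with $\|M_j\|\le1$ and $\|G\|\le5$ on
$\cD$, such that the LMI
\begin{equation}\label{two}
G-\sum_{j=1}^2(M_j^*H_jM_j-H_j)>0
\end{equation}
has no polynomial solution of degree at most $r$ on $\cD$, although at each
point its left side can be made at least $I$ with $\|H_j\|\le1$.
\end{theorem}

\begin{proof}
Consider the free group with generators $g_1,g_2$ and word length $|g|$, and
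the space of functions on the ball $|g|\le r+2$. Let $M_j$ be the compression
to this space of the left translation by $g_j$. Let $G$ be diagonal, equal to
$5$ where $|g|=r+2$ and to $-1$ elsewhere. Take the diagonal matrices
$H_j(g)=|g_j^{-1}g|-|g|$. The sum in \eqref{two} is diagonal and has norm at
most $4$. For $|g|<r+2$ its entry is
\[
\sum_j\bigl(2|g|-|g_jg|-|g_j^{-1}g|\bigr)\le-2 .
\]
So the left side of \eqref{two} is at least $I$.

Let $\cD$ be the orbit of this triple $(M_1,M_2,G)$ under unitary conjugation,
the parameters being the real coordinates of a triple. Suppose there is a
solution of degree at most $r$. By averaging over the unitary group we make it
equivariant. An equivariant polynomial map of degree at most $r$ is a
combination of words in $M_j,M_j^*,G$ of length at most $r$, with coefficients
that are polynomials in traces of words \cite{Pro}. Thus at the original triple
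each $H_j$ is a linear combination of such words.

Applied to a basis vector with $|g|\le1$, these words never reach the boundary
of the ball. Their diagonal entries are therefore the same at $g_1$, at $g_2$
and at the identity. So the diagonal entry of the left side of \eqref{two} at
the identity is $-1$, a contradiction.
\end{proof}

\section{Construction of parameter-dependent Lyapunov function}

Consider the system $\dot x=A(p)x+B(p)u$, $p\in\cD\subset\bR^k$, with a
nonlinear feedback satisfying $(x^*,u^*)F(p)(x^*,u^*)^*\ge0$. Suppose that
$A,B,F$ are polynomials of degree at most $d$, that $A(p)$ is Hurwitz, and that
the upper left block of $F(p)$ is positive semidefinite. Put $M=(A,B)$,
$N=(I,0)$, $G=-F$, and take $\Theta_1,\Theta_2$ as in Theorem~\ref{t:low}.

Suppose that, after scaling, the data are normalized and satisfy \eqref{FM} on
$\cD$ with $\mu\le1/2$. Theorem~\ref{t:formula} then gives a polynomial
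$H=H_1+H_2$ with $\Lambda_1'(H)+F<0$. The upper left block of this inequality
shows that $H>0$. Hence $x^*H(p)x$ is a Lyapunov function. Its degree in $p$ is
at most $Cd\mu^{-1/2}\log(1/\mu)$, where $C$ is an absolute constant.

For the linear system $x_{t+1}=A(p)x_t$ the logarithm can be removed. We use
sums of the matrices $A^{*j}A^j$, as in \cite{Bl2}, with weights coming from
the cutoff argument for resolvent bounds in \cite{HS}.

\begin{theorem}
{\rm 1.} Let $\cD\subset\bR^k$ and let $A(p)$ be a polynomial of degree at most
$d$. Suppose that for all $p\in\cD$ its spectrum lies in the open unit disc and
$\|(\lambda I-A(p))^{-1}\|\le1/\sigma$ for $|\lambda|=1$. Then there is a
polynomial $H(p)$ of degree at most $2\pi d/\sigma$ such that
\begin{equation}\label{Stein}
H(p)>0,\qquad H(p)-A(p)^*H(p)A(p)>0\qquad\forall p\in\cD .
\end{equation}

{\rm 2.} For every $n=4m+2$ with $m\ge1$ there is such a family of order $n$ on
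the unit circle in $\bR^2$, with $\sigma=1/n$, for which every polynomial
solution of \eqref{Stein} has degree at least $d(n-2)/2$.
\end{theorem}

\begin{proof}
1. Let $r=\lceil\pi/\sigma\rceil$ and
$\sigma_0=2\sin\frac{\pi}{2(r+1)}<\sigma$. Put
$\chi_j=\sin\frac{\pi(j+1)}{r+1}$ for $0\le j<r$, and $\chi_j=0$ otherwise. The
numbers $a_j=(\chi_j-\chi_{j-1})^2-\sigma_0^2\chi_j^2$, $0\le j\le r$, have sum
zero. Hence
\[
H=\sum_{j=0}^{r-1}(a_0+\dots+a_j)A^{*j}A^j\quad\text{satisfies}\quad
H-A^*HA=\sum_{j=0}^ra_jA^{*j}A^j .
\]
For the finitely supported sequence $x_j=\chi_jA^jx$, Parseval's identity and
the resolvent bound give $\sum|x_j-Ax_{j-1}|^2\ge\sigma^2\sum|x_j|^2$. Since
$x_j-Ax_{j-1}=(\chi_j-\chi_{j-1})A^jx$, it follows that
\[
\sum_ja_j|A^jx|^2\ge(\sigma^2-\sigma_0^2)\chi_0^2|x|^2 .
\]
This is the second inequality in \eqref{Stein}, and the first follows because
$A$ is stable. The degree of $H$ is at most $2d(r-1)\le2\pi d/\sigma$.

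2. Let $p=(\cos\theta,\sin\theta)$ and let $U$ be the rotation of the plane by
$d\theta$, which is a polynomial of degree $d$ in $p$. Let $b_1,b_2$ be the
standard basis of the plane. The state consists of two-dimensional blocks
numbered $0,\dots,2m$. The matrix $A$ maps block $t$ to block $t+1$ by $U$ for
$t<m$ and by $U^\top$ for $m\le t<2m$. It maps block $2m$ to block $0$ by
$b_2b_1^\top$.

The trajectory starting from $b_1$ in block $0$ runs through an orthonormal
basis and then vanishes. So $A$ is unitarily similar to a nilpotent Jordan
block, and its resolvent has norm at most $n$ on the unit circle. This
trajectory visits block $m$ first as $U^mb_1$ and later as $U^mb_2$, and the
form $x^*Hx$ strictly decreases along it. Therefore the difference of the two
diagonal entries of $H$ in block $m$ has the sign $(-1)^j$ when
$md\theta=j\pi/2$. A trigonometric polynomial with these $4md$ sign changes has
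degree at least $2md=d(n-2)/2$.
\end{proof}

Since \eqref{Stein} is homogeneous, the lower bound also applies to the
numerator of any rational solution with a positive denominator.

\end{document}
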